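\documentclass[twoside,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{\bf The Number of Noisy Function Evaluations Needed for the Gradient Outer Product in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Borkar, Dwaracherla and Sahasrabudhe estimate the expected gradient outer product of a function with sparse gradient by recovering the gradient at many points. We find, up to a logarithmic factor, how many noisy function evaluations this task needs when the evaluation points can be chosen freely, the Hessian is bounded and the expectation is Gaussian. For a function of $k$ unknown coordinates out of $n$, accuracy $\eps$ in operator norm takes about $k\log(en/k)\,\eps^{-2}$ evaluations, although a \emph{single} gradient already takes $\eps^{-4}$. If the gradient only lies in the $l_1$ ball, the answer is about $\eps^{-4}\log n$. For an arbitrary symmetric convex constraint it is given by a local metric entropy. The upper bounds use non-adaptive simultaneous perturbations, and the lower bounds hold for all adaptive schemes. We also show that the logarithm cannot be removed: even for one variable the cost is $\eps^{-2}(\log(1/\eps))^{1+o(1)}$.

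\vspace{0.15in}
\noindent
{\it Keywords:} Gradient outer product matrix; Query complexity; Lower bounds; Simultaneous perturbation; Compressive sensing.
\end{abstract}

\section{Introduction}\label{intro}

Finding the directions along which a function of many variables changes most is a basic step in manifold learning, sensitivity analysis and the reduction of simulation models. These directions are the leading eigenvectors of the expected gradient outer product (EGOP)
$$G_f=\E\big[\nabla f(X)\nabla f(X)^T\big].$$
Borkar, Dwaracherla and Sahasrabudhe \cite{BDS} consider the case where $f:\R^n\to\R$ has a sparse gradient and every evaluation of $f$ is costly. They recover a gradient by combining Spall's simultaneous perturbation (SP) \cite{Spall} with compressive sensing, and then average $r$ outer products. Their Theorem 3.2 bounds the error by a term of order $r^{-1/2}$ plus the error in each gradient. We ask how far this can be improved.

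The gradient step has since been refined \cite{Wang,ZORO,GraCe}, but such refinements have a limit. With noisy evaluations and a bounded Hessian, one gradient of accuracy $\eps$ needs order $\eps^{-4}$ evaluations (Remark~\ref{point}). Estimating $\eps^{-2}$ gradients separately, as the bound of \cite{BDS} calls for, therefore needs order $\eps^{-6}$. We show that the right exponent for the EGOP is $2$.

Other work on the EGOP falls into two groups. In the literature on active subspaces one is given gradients \cite{CG,Lam}, linear sketches of gradients \cite{CEW}, or exact function values \cite{EWLC}. The last of these papers uses about $n^2\eps^{-2}$ values for accuracy $\eps$ in Frobenius norm. Sequential designs based on Gaussian process surrogates are proposed in \cite{WBW}. In the statistical literature the values are noisy, but the points are not chosen by the user. There the guarantees deteriorate with the dimension, or need more smoothness as the dimension grows \cite{Samarov,Trivedi}. Even in one variable, the classical models need $9/4$ derivatives to estimate $\int (f')^2$ at the parametric rate \cite{BR,DN}. Yuan, Xu, Kpotufe and Hsu \cite{Yuan} do reach the parametric rate for the \emph{range} of $G_f$, by replacing $G_f$ with a smoothed matrix that has the same range. We know of no published bounds that determine the cost of $G_f$ itself when noisy evaluations can be placed freely.

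We work with $X$ standard Gaussian, noise of variance one, and a gradient that is bounded by one and $1$-Lipschitz. (A Hessian bound is also what controls the Taylor remainder in \cite{BDS}.) Write
$$\omega(\eps)=\log(1/\eps)\,\big(\log\log(1/\eps)\big)^3 .$$
Up to constant factors, we obtain the following bounds on the number of evaluations needed for accuracy $\eps$ in operator norm. Here $H_K$ is the local entropy of Definition~\ref{class}.

\begin{center}\small
\begin{tabular}{|l|c|c|}
\hline
Assumption & Lower bound & Upper bound\\ \hline
$\nabla f\in K$, $K$ symmetric convex & $\big(H_K(130\eps)+\log\frac1\eps\big)\eps^{-2}$ & $H_K(\eps)\,\eps^{-2}\omega(\eps)$\\
$f$ depends on $k$ coordinates & $\big(k\log\frac{en}{k}+\log\frac1\eps\big)\eps^{-2}$ & $k\log\frac{en}{k}\;\eps^{-2}\omega(\eps)$\\
$\|\nabla f\|_1\le 1$, $n\ge\eps^{-3}$ & $\eps^{-4}\log n$ & $\eps^{-4}\omega(\eps)\log n$\\
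$k$ coordinates, $\nabla f$ only $\alpha$-H\"older, $\alpha<1$ & $k\log\frac{en}{k}\;\eps^{-1-1/\alpha}$ & $k\log\frac{en}{k}\;\eps^{-1-1/\alpha}$\\ \hline
\end{tabular}
\end{center}

The second row covers the setting of \cite{BDS}. The third is the Lipschitz condition in Austin's theorem \cite{Austin}, which \cite{BDS} cite as a reason to expect sparsity. The last row shows that a bounded Hessian is the threshold for the exponent $2$. At this threshold a factor $\log(1/\eps)$ is unavoidable, however the points are chosen. This is our main lower bound. Its proof hides features of many different widths at unknown places, and shows that each evaluation is useful for only a bounded number of widths.

For the upper bound we reverse the order of the two steps in \cite{BDS}. We average first, and use compressive sensing only once, on the matrix. The main point is that one fixed SP design estimates every quadratic form $v^TG_fv$ at a nearly parametric rate, with constants that do not depend on $n$.

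Several ingredients are borrowed. Products of two independent Gaussian-smoothed gradients are used in \cite{Yuan}, at a single scale. Telescoping over accuracies is multilevel Monte Carlo \cite{Giles}. Taking medians along a net of directions is standard in robust estimation \cite{LM}, and local entropy goes back to Le Cam \cite{LeCam}. Bumps with random signs are the usual hard instances for quadratic functionals \cite{BR}.

Sections~\ref{CS}--\ref{AD} prepare the tools, and Section~\ref{Main} contains the main results. Section~\ref{App} derives the last three rows of the table.

We use the following notation. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\gamma$ for the law of $X$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\eps$ is always smaller than a suitable absolute constant. A \emph{scheme} with $N$ evaluations chooses points $x_1,\dots,x_N\in\R^n$, each depending on the earlier answers and on internal randomness. It receives $y_i=f(x_i)+\xi_i$, with $\xi_i$ independent standard normal, and returns a matrix $\widehat G$. For a class $\cF$ of functions, $N(\cF,\eps)$ is the least $N$ for which some scheme achieves $\PP(\|\widehat G-G_f\|\le\eps)\ge 3/4$ for every $f\in\cF$.

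\section{Outer Product Estimation: Averaging Before Decoding}

\subsection{Compressive Sensing of a Matrix}\label{CS}

The following definition treats sparsity and convex constraints together.

\begin{defi}\label{class}
A closed subset $K$ of the unit ball of $\R^n$ is \emph{admissible} if it contains a unit vector and $tK\subset K$ for all $t\in[-1,1]$. The class $\cF(K)$ consists of all $f\in C^1(\R^n)$ such that $\nabla f$ is $1$-Lipschitz and takes its values in some origin-symmetric convex subset of $K$. The \emph{local entropy} $H_K(\eps)$ is the logarithm of the largest size of a $\frac14$-separated subset of
$$V_K(\eps)=\{v:\ \|v\|=1,\ \eps v\in K+K\}.$$
\end{defi}

If $K$ is convex, the condition on the values just says $\nabla f\in K$. We always have $H_K(\eps)\ge\log 2$. Let $\mathcal M(K)$ be the set of symmetric matrices that map the unit sphere into $K$. For $f\in\cF(K)$ and a unit vector $v$ we have $G_fv=\E[\langle v,\nabla f(X)\rangle\nabla f(X)]$ and $|\langle v,\nabla f\rangle|\le1$. Hence $G_f\in\mathcal M(K)$.

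\begin{lemma}\label{decode}
Let $\cF$ be a class with $G_f\in\mathcal M(K)$ for all $f\in\cF$. Suppose that $N_0$ evaluations, whose positions do not depend on $v$, give for every unit vector $v$ an estimate of $v^TG_fv$ with mean square error at most $(\eps/8)^2$. Then $N(\cF,\eps)\le CH_K(\eps)N_0$.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be a largest $\frac14$-separated subset of $V_K(\eps)$. Repeat the experiment $R$ times and let $\widehat q(v)$ be the median of the $R$ estimates. Each estimate is within $\eps/4$ of $v^TG_fv$ with probability at least $3/4$. By Hoeffding's inequality, so is the median with probability at least $1-e^{-R/8}$. If $R\ge 8(H_K(\eps)+\log4)$, this holds for all $v\in\mathcal V$ at once with probability at least $3/4$. We work on this event.

Return any $\widehat G\in\mathcal M(K)$ with $|v^T\widehat Gv-\widehat q(v)|\le\eps/4$ for all $v\in\mathcal V$. There is one, namely $G_f$. The matrix $D=\widehat G-G_f$ satisfies $|v^TDv|\le\eps/2$ on $\mathcal V$. Suppose $\|D\|>\eps$, and let $u$ be a unit vector with $Du=\pm\|D\|u$. Since $Du\in K+K$, we have $u\in V_K(\eps)$. So some $v\in\mathcal V$ has $\|u-v\|\le\frac14$. Then $|v^TDv|\ge\|D\|-2\|D\|\,\|u-v\|>\eps/2$, a contradiction.
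\end{proof}

\subsection{Simultaneous Perturbation at Many Scales}\label{SP}

For $t>0$ put $\delta_t=\sqrt{1-e^{-2t}}$, and let
$$P_tg(x)=\E\, g(e^{-t}x+\delta_tZ),\qquad Z\sim\gamma,$$
be the Ornstein--Uhlenbeck semigroup. We use the following standard facts \cite{BGL}. The operator $P_t$ is a contraction on each $L^p(\gamma)$. If $g=\sum_{\lambda\ge0}g_\lambda$ is the orthogonal decomposition by Hermite degree, then $P_tg_\lambda=e^{-\lambda t}g_\lambda$. For Lipschitz $g$ one has $\sum_\lambda\lambda\|g_\lambda\|_{L^2}^2=\E\|\nabla g(X)\|^2$.

The two-sided SP estimate with a Gaussian perturbation \cite{Spall,NS} is
$$S_t(x)=\frac{y(e^{-t}x+\delta_tZ)-y(e^{-t}x-\delta_tZ)}{2\delta_t}\,Z,$$
where $y(\cdot)$ denotes a fresh noisy evaluation. For sub-Gaussian and sub-exponential norms, and for Bernstein's inequality, we refer to \cite{Versh}.

\begin{lemma}\label{sp}
Let $\|\nabla f\|\le1$ everywhere, let $v$ be a unit vector and let $g=\langle v,\nabla f\rangle$. For all $x$ and $0<t\le2$, the variable $\langle v,S_t(x)\rangle$ has mean $P_tg(x)$ and sub-exponential norm at most $C/\sqrt t$.
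\end{lemma}

\begin{proof}
The mean follows from Gaussian integration by parts. The map $z\mapsto f(e^{-t}x+\delta_tz)-f(e^{-t}x-\delta_tz)$ is odd and $2$-Lipschitz. By Gaussian concentration, the numerator in $S_t(x)$ has sub-Gaussian norm at most $C$, noise included. So does $\langle v,Z\rangle$. Their product has sub-exponential norm at most $C$, and $\delta_t\ge c\sqrt t$.
\end{proof}

Since $v^TG_fv=\|g\|_{L^2}^2$, we need to express this norm through smoothed versions of $g$.

\begin{lemma}\label{LP}
For $g\in L^2(\gamma)$ put $b_t=P_tg-P_{2t}g$. Then
\begin{equation}\label{identity}
\log\tfrac98\;\|g\|_{L^2}^2=U+\int_0^1\|b_t\|_{L^2}^2\,\frac{dt}{t},\qquad U=\int_2^4\mathrm{sgn}(3-u)\,\|P_{u/2}g\|_{L^2}^2\,\frac{du}{u}.
\end{equation}
If $g$ is $1$-Lipschitz, then for all $p\ge2$ and $t>0$,
\begin{equation}\label{square}
\int_0^\infty\|b_t\|_{L^2}^2\,\frac{dt}{t^2}\le\frac12,\qquad \|b_t\|_{L^p}\le C\sqrt{pt}.
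\end{equation}
\end{lemma}

\begin{proof}
The function
$$\lambda\mapsto\int_0^1(e^{-\lambda t}-e^{-2\lambda t})^2\,\frac{dt}t+\int_2^3e^{-\lambda u}\,\frac{du}u-\int_3^4e^{-\lambda u}\,\frac{du}u$$
equals $\log\frac98$ at $\lambda=0$. The derivative of its first term is $(-\int_0^2+2\int_0^3-\int_0^4)\,e^{-\lambda u}du$, which cancels the derivatives of the other two. So the function is constant. Multiplying by $\|g_\lambda\|_{L^2}^2$ and summing gives \eqref{identity}. The first bound in \eqref{square} follows in the same way from
$$\int_0^\infty(e^{-\lambda t}-e^{-2\lambda t})^2\,\frac{dt}{t^2}\le\int_0^\infty\lambda^2e^{-2\lambda t}dt=\frac\lambda2 .$$

For the second bound we use the rotation argument of Maurey and Pisier \cite{Pisier}. By mollifying, we may assume $g$ is smooth. Let $X_\theta=X\cos\theta+Z\sin\theta$ with $X,Z$ independent. The derivative $\dot X_\theta$ is standard Gaussian and independent of $X_\theta$, so $\langle\nabla g(X_\theta),\dot X_\theta\rangle$ has $L^p$ norm at most $C\sqrt p$. Integrating up to $\theta=\arccos e^{-t}\le\sqrt{2t}$ and using Jensen's inequality gives $\|g-P_tg\|_{L^p}\le C\sqrt{pt}$. Finally, $b_t=P_t(g-P_tg)$.
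\end{proof}

A \emph{site of scale $j\ge0$} is a pair $(X,t)$, where $X\sim\gamma$ and, independently, $t$ has density $1/(t\log 2)$ on $[2^{-j-1},2^{-j}]$. Its \emph{coefficient} is $a=2^{j/2}b_t(X)$, and we put $q_j=\E a^2$. Then \eqref{identity} reads
\begin{equation}\label{dyadic}
\log\tfrac98\;v^TG_fv=U+\log2\sum_{j\ge0}2^{-j}q_j .
\end{equation}
If $g$ is $1$-Lipschitz, \eqref{square} shows that $\sum_jq_j\le1$ and that $a$ has sub-Gaussian norm at most $C$.

A \emph{batch of size $m$} at this site is the mean $\widehat a$ of $m$ independent copies of $2^{j/2}\langle v,S_t(X)-S_{2t}(X)\rangle$. It uses $4m$ evaluations, whose positions do not depend on $v$. By Lemma~\ref{sp}, the Marcinkiewicz--Zygmund inequality and Bernstein's inequality, conditionally on the site,
\begin{equation}\label{batch}
\E\,\widehat a=a,\qquad \|\widehat a-a\|_{L^8}\le\frac{C2^j}{\sqrt m},\qquad \PP(|\widehat a-a|>u)\le2e^{-cm4^{-j}u^2}\quad(0<u\le1).
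\end{equation}

The term $U$ is easy to estimate. Draw $X\sim\gamma$ and $u$ uniformly from $[2,4]$, and multiply two conditionally independent copies of $\langle v,S_{u/2}(X)\rangle$ by $2\,\mathrm{sgn}(3-u)/u$. This costs four evaluations and has mean $U$ and variance at most $C$. Let $\widehat U_r$ be the mean of $r$ independent such values.

\subsection{Information in Adaptive Evaluations}\label{AD}

Write $\PP_f$ for the law of the whole transcript of a scheme, including its internal randomness. The first lemma is standard \cite{Tsy}.

\begin{lemma}\label{fano}
Suppose $f_1,\dots,f_M\in\cF$, $M\ge2$, have EGOPs at mutual distance more than $2\eps$. Suppose also that $\sup|f_i-f_0|\le A$ for all $i$ and some function $f_0$. Then $N(\cF,\eps)\ge cA^{-2}\log M$.
\end{lemma}

\begin{proof}
A successful scheme identifies $i$ with probability at least $3/4$. By the chain rule, $\mathrm{KL}(\PP_f\|\PP_{\tilde f})\le\frac N2\sup|f-\tilde f|^2$. For $M\ge3$, Fano's inequality gives $\frac34\log M\le NA^2/2+\log2$. For $M=2$, Pinsker's inequality gives $2NA^2\ge\frac12$.
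\end{proof}

This argument charges a cost that is linear in the number of evaluations. For the logarithmic lower bound we need a cost that is \emph{quadratic} in the number of visits to a rarely visited interval. It has to remain valid when the scheme decides from the data whether to return to the interval.

\begin{lemma}\label{local}
Consider a scheme for functions on $\R$, an interval $I$, and a number $0<A\le1$ such that $A^{-2}$ is an integer. Let $N_I$ be the number of evaluations in $I$ and put $\nu=\min(1,A^2N_I)$. Let $F$ and $\tilde F$ agree outside $I$ and satisfy $|F-\tilde F|\le A$. Let $\Lambda$ be the likelihood ratio of $\tilde F$ to $F$ computed from the first $\min(N_I,A^{-2})$ evaluations in $I$. Then
$$\text{\rm(a)}\quad \E_F(\Lambda-1)^4\le C\,\E_F\,\nu^2,\qquad\qquad\text{\rm(b)}\quad \E_{\tilde F}\,\nu^2\le C\,\E_F\,\nu^2 .$$
\end{lemma}

\begin{proof}
Let $\mathcal H_i$ be generated by the internal randomness and the first $i$ answers. Let $\chi_i$ be the indicator that the $i$th point $u_i$ is among the first $A^{-2}$ points in $I$. Put $\nu_i=A^2(\chi_1+\dots+\chi_i)$ and $\beta_i=\chi_i(\tilde F-F)(u_i)$. All three are $\mathcal H_{i-1}$-measurable, and $\nu_N=\nu$. Under $\PP_F$ we have $\Lambda=\Lambda_N$, where
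$$\Lambda_0=1,\qquad\Lambda_i=\Lambda_{i-1}(1+w_i),\qquad w_i=e^{\beta_i\xi_i-\beta_i^2/2}-1 .$$
Given $\mathcal H_{i-1}$, the variable $w_i$ has mean zero, second moment at most $CA^2\chi_i$ and fourth moment at most $CA^4\chi_i$.

Put $D_i=\Lambda_i-1=D_{i-1}+(1+D_{i-1})w_i$. From $(x+y)^4\le x^4+4x^3y+8x^2y^2+3y^4$ we get, for an absolute constant $C_1$,
$$\E_F[D_i^4\mid\mathcal H_{i-1}]\le(1+C_1A^2\chi_i)D_{i-1}^4+C_1A^2\chi_i\,(D_{i-1}^2+A^2).$$
Multiply by $e^{-C_1\nu_i}$, take expectations and sum over $i$. Since $\nu\le1$, this gives
$$e^{-C_1}\E_FD_N^4\le C_1\sum_iA^2\,\E_F[\chi_iD_{i-1}^2]+C_1A^2\,\E_F\,\nu .$$
The sequence $D_i^2$ is a submartingale, so $\E_F[\chi_iD_{i-1}^2]\le\E_F[\chi_iD_N^2]$. Also $A^2\nu\le\nu^2$, because $\nu$ is either $0$ or at least $A^2$. Therefore
$$\E_FD_N^4\le C\,\E_F[\nu D_N^2]+C\,\E_F\,\nu^2\le\tfrac12\E_FD_N^4+C\,\E_F\,\nu^2 .$$
All these moments are finite, so (a) follows.

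For (b), stop the scheme at its $A^{-2}$th evaluation in $I$, or at time $N$ if there is none. The stopped transcript determines $\nu$, and its likelihood ratio is $\Lambda$. Since $\Lambda\le2+D_N^4$ and $\nu\le1$,
$$\E_{\tilde F}\,\nu^2=\E_F[\Lambda\nu^2]\le2\,\E_F\,\nu^2+\E_FD_N^4 .$$
Now apply (a).
\end{proof}

\subsection{Main results}\label{Main}

We estimate each $q_j$ in \eqref{dyadic} separately. The $q_j$ sum to at most one, so most of them are small. A small $q_j$ may come from a few large coefficients, which calls for many sites, or from many small coefficients, which calls for large batches. The algorithm handles both cases by telescoping over thresholds.

\begin{algorithm}[H]
\caption{Estimation of $v^TG_fv$ by multiscale SP}\label{alg}
{\bf Initialization:} $J=\lceil\log_2(1/\eps)\rceil$, \ $\ell=\lceil\log_2J\rceil$, \ $L_j=\min(\ell,J-j)$, and a large absolute integer constant $C_0$.
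\begin{itemize}
\item At a site of scale $j$, let $\widehat a_l,\widehat a_l'$ denote independent batches of size $C_0\ell\,4^{j+l}$. Define
$$Y_{-1}=0,\qquad Y_l=\widehat a_l^{\,2}\,\one\{|\widehat a_l|>2^{-l}\}\quad(0\le l<L_j),\qquad Y_{L_j}=\widehat a_{L_j}\widehat a_{L_j}'.$$
\item For $0\le j<J$ and $0\le l\le L_j$, draw $r_{j,l}=\ell\,4^{J-j-l}$ fresh sites of scale $j$. At each of them compute only $Y_l-Y_{l-1}$. Let $\bar Y_{j,l}$ be the mean of these values.
\end{itemize}
{\bf Output:} $\displaystyle\frac1{\log(9/8)}\Big(\widehat U_{4^J}+\log2\sum_{j<J}2^{-j}\sum_{l=0}^{L_j}\bar Y_{j,l}\Big)$.
\end{algorithm}

\begin{theorem}\label{upper}
Let $\nabla f$ be $1$-Lipschitz with $\|\nabla f\|\le1$. Algorithm~\ref{alg} uses at most $C\eps^{-2}\omega(\eps)$ evaluations, at points that depend neither on $f$ nor on $v$. For every unit vector $v$ its mean square error is at most $C\eps^2$. Consequently, for every admissible $K$,
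$$N(\cF(K),\eps)\le C\,H_K(\eps)\,\eps^{-2}\,\omega(\eps),$$
and this is achieved by a non-adaptive scheme.
\end{theorem}

\begin{proof}
Each pair $(j,l)$ uses at most $C\ell^24^J$ evaluations, and there are at most $J(\ell+1)$ pairs. This gives the stated cost.

The sum over $l$ telescopes in expectation to $\E Y_{L_j}=q_j$. By \eqref{dyadic}, the bias is therefore at most $C\sum_{j\ge J}2^{-j}q_j\le C\eps$.

To bound the variance, fix $j$ and $l$, put $\tau=2^{-l}$, and condition on the site. If $C_0$ is large enough, \eqref{batch} gives
$$\|\widehat a_l-a\|_{L^8}\le\tau,\qquad\PP(|\widehat a_l-a|>\tau/2)\le J^{-2}.$$
There are three cases.
\begin{itemize}
\item Let $l<L_j$ and $|a|\ge\tau/2$. Then $|Y_l-a^2|\le|\widehat a_l^{\,2}-a^2|+\tau^2$, so $\E(Y_l-a^2)^2\le C(a^2\tau^2+\tau^4)\le Ca^2\tau^2$.
\item Let $l<L_j$ and $|a|<\tau/2$. Then $Y_l=0$ unless $|\widehat a_l-a|>\tau/2$. The Cauchy--Schwarz inequality gives $\E Y_l^2\le C\tau^4/J$, so $\E(Y_l-a^2)^2\le C\tau^2(a^2+1/J)$.
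\item Let $l=L_j$. Independence of the two batches gives $\E(Y_l-a^2)^2\le2a^2\tau^2+\tau^4$.
\end{itemize}
Put $\rho_j=q_j+1/J+4^{-L_j}$. We have $4^{-L_j}\le J^{-2}+4^{-(J-j)}$, and hence $\sum_{j<J}\rho_j\le C$. Averaging over the site gives $\E(Y_l-a^2)^2\le C4^{-l}\rho_j$ in all cases. It follows that
$$\E(Y_l-Y_{l-1})^2\le C4^{-l}\rho_j\qquad(1\le l\le L_j).$$
For $l=0$ we use that $a$ is sub-Gaussian. For a large constant $C'$,
$$\E a^4\le C'\ell\,q_j+\E\big[a^4\,\one\{a^2>C'\ell\}\big]\le C'\ell\,q_j+C/J .$$
Thus $\E Y_0^2\le C\ell\rho_j$. The means $\bar Y_{j,l}$ are independent, so the variance of the output is at most
$$C4^{-J}+C\sum_{j<J}4^{-j}\Big(\frac{\ell\rho_j}{r_{j,0}}+\sum_{l=1}^{L_j}\frac{4^{-l}\rho_j}{r_{j,l}}\Big)\le C4^{-J}\Big(1+\sum_{j<J}\rho_j\Big)\le C\eps^2 .$$
For the last claim, run the algorithm with $c\eps$ in place of $\eps$ and apply Lemma~\ref{decode}.
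\end{proof}

The next theorem shows that neither the entropy nor the logarithm can be dropped.

\begin{theorem}\label{lower}
Let $K$ be admissible.
\begin{enumerate}
\item[\rm(i)] $N(\cF(K),\eps)\ge c\,\eps^{-2}\log(1/\eps)$. This holds already for functions of the form $F(\langle w_0,x\rangle)$, where $w_0\in K$ is a known unit vector.
\item[\rm(ii)] If $K$ is convex, then also $N(\cF(K),\eps)\ge c\,H_K(130\eps)\,\eps^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $f(x)=F(\langle w_0,x\rangle)$, where $|F'|\le1$ and $F'$ is $1$-Lipschitz. Then $f\in\cF(K)$, and an evaluation of $f$ is an evaluation of $F$. Moreover $G_f=Q\,w_0w_0^T$, where $Q=\int(F')^2\varphi$ and $\varphi$ is the standard normal density. So suppose that a scheme with $N$ evaluations of $F$ estimates $Q$ to within $\eps$ with probability at least $3/4$.

\medskip\noindent\emph{Step 1: two priors.} Let $\mathcal D$ be the set of half-open dyadic intervals $I\subset[0,1)$ with $\eps^{0.48}\le|I|\le\eps^{0.42}$. In this proof $J$ denotes the number of distinct lengths, so $J\ge c\log(1/\eps)$. Let $\psi(u)=\frac12u^2(1-u)^2$ on $[0,1]$ and $\psi=0$ elsewhere. Then $\psi'$ is $1$-Lipschitz and $|\psi|,|\psi'|\le1$. For $I\in\mathcal D$ put
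$$A_I=|I|^2,\qquad\psi_I(u)=A_I\,\psi\Big(\frac{u-\inf I}{|I|}\Big),\qquad\kappa_I=\frac{B\eps}{A_I},$$
where $B$ is an absolute constant chosen in Step 2. For small $\eps$ we have $\kappa_I\le B\eps^{0.04}\le\frac12$.

Mark each $I\in\mathcal D$ with probability $1/J$, and let $\mathcal P$ be the set of maximal marked intervals. Give each $I$ a uniform sign $\sigma_I$ and a bit $z_I$. The bit equals $1$ with probability $\frac12$ under the prior $\PP_0$, and with probability $\frac12(1+\kappa_I)$ under the prior $\PP_1$. All marks, signs and bits are independent. Set
$$F=\sum_{I\in\mathcal P}z_I\sigma_I\psi_I .$$
The intervals of $\mathcal P$ are disjoint, so $F$ is always of the allowed form. We also write $\PP_0,\PP_1$ for the joint laws of these variables and the transcript.

\medskip\noindent\emph{Step 2: the scheme distinguishes the priors.} We have $c|I|^3\le\int(\psi_I')^2\varphi\le|I|^3$. Also $\PP(I\in\mathcal P)\ge J^{-1}(1-1/J)^{J-1}\ge1/(eJ)$. Hence
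$$\E_1Q-\E_0Q\ge\sum_{I\in\mathcal D}\frac1{eJ}\cdot\frac{\kappa_I}2\cdot c|I|^3=\frac{cB\eps}{2eJ}\sum_{I\in\mathcal D}|I|=\frac{cB}{2e}\,\eps .$$
Choose $B$ so that this is at least $4\eps$. Let $h\le\eps^{0.42}$ be the largest length in $\mathcal D$. Under either prior, $Q$ is a sum of $1/h$ independent terms with values in $[0,h^3]$. Its variance is thus at most $h^5\le\eps^{2.1}$. For small $\eps$, it is within $\eps/2$ of its mean with probability at least $0.95$.

Comparing the estimate of $Q$ with the midpoint of the two means now gives a test that errs with probability at most $0.3$ under each prior. Let $\mathrm{KL}$ be the divergence of the law of the transcript under $\PP_0$ from its law under $\PP_1$. By Pinsker's inequality,
\begin{equation}\label{klbig}
\mathrm{KL}\ge2\,(0.4)^2 .
\end{equation}

\medskip\noindent\emph{Step 3: splitting the divergence over intervals.} Let $(u_i,y_i)$ be the points and answers, and put
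$$\Lambda_I^\pm=\exp\sum_i\Big(\pm\psi_I(u_i)y_i-\tfrac12\psi_I(u_i)^2\Big),\qquad\bar\Lambda_I=\frac{\Lambda_I^++\Lambda_I^-}2,\qquad m_I=\frac{\bar\Lambda_I-1}{\bar\Lambda_I+1}.$$
Condition on $\mathcal P$, which has the same law under both priors. The bumps have disjoint supports. So, relative to the law for $F\equiv0$, the transcript has density $\prod_{I\in\mathcal P}\frac12(1+\bar\Lambda_I)$ under $\PP_0$. Under $\PP_1$ this density is multiplied by $\prod_{I\in\mathcal P}(1+\kappa_Im_I)$.

For $I\in\mathcal P$, Bayes' rule shows that $m_I$ is the $\PP_0$-conditional mean of $2z_I-1$ given $\mathcal P$ and the transcript. Hence $\E_0[m_I\mid\mathcal P]=0$. Revealing $\mathcal P$ after the experiment can only increase the divergence, and $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$. Therefore
\begin{equation}\label{klsum}
\mathrm{KL}\le\sum_{I\in\mathcal D}\kappa_I^2\;\E_0\big[m_I^2\,\one\{I\in\mathcal P\}\big].
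\end{equation}

\medskip\noindent\emph{Step 4: the scheme cannot aim at $\mathcal P$.} Put $\nu_I=\min(1,A_I^2N_I)$. We claim that
\begin{equation}\label{aim}
\E_0\big[m_I^2\,\one\{I\in\mathcal P\}\big]\le\frac CJ\,\E_0\,\nu_I^2 .
\end{equation}
Condition on the marks, signs and bits of all intervals not contained in $I$. If a strictly larger interval containing $I$ is marked, then $I\notin\mathcal P$ and there is nothing to prove. Otherwise the conditioning fixes $F$ outside $I$. Let $F^\circ$ equal $F$ outside $I$ and $0$ on $I$. Whatever the remaining variables are, $|F-F^\circ|\le A_I$. So Lemma~\ref{local} applies to the pair $F,F^\circ$ in either order, with $A=A_I$.

With conditional probability $1/J$ the interval $I$ is marked. In that case $F$ equals $F^\circ$, $F^\circ+\psi_I$ or $F^\circ-\psi_I$, with probabilities $\frac12,\frac14,\frac14$. We bound the mean of $m_I^2$ under this mixture in two parts.

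On the event $\{\nu_I=1\}$ we have $m_I^2\le\nu_I^2$. By Lemma~\ref{local}(b), this event contributes at most $C\,\E_{F^\circ}\nu_I^2$.

The mixture has density $\frac12(1+\bar\Lambda_I)$ with respect to $\PP_{F^\circ}$. So the event $\{\nu_I<1\}$ contributes at most $\E_{F^\circ}[(\bar\Lambda_I-1)^2\,\one\{\nu_I<1\}]$. On this event $\Lambda_I^\pm$ coincide with the stopped ratios of Lemma~\ref{local}, and
$$2(\bar\Lambda_I-1)=(\Lambda_I^+\Lambda_I^--1)-(\Lambda_I^+-1)(\Lambda_I^--1),\qquad|\Lambda_I^+\Lambda_I^--1|\le\sum_i\psi_I(u_i)^2\le\nu_I .$$
By the Cauchy--Schwarz inequality and Lemma~\ref{local}(a), this part too is at most $C\,\E_{F^\circ}\nu_I^2$.

The conditional mean of $m_I^2\one\{I\in\mathcal P\}$ is thus at most $(C/J)\,\E_{F^\circ}\nu_I^2$. Lemma~\ref{local}(b) in the other order gives $\E_{F^\circ}\nu_I^2\le C\,\E_F\nu_I^2$ for every value of the remaining variables, whether or not $I$ is marked. Averaging over these variables, and then over the conditioning, proves \eqref{aim}.

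\medskip\noindent\emph{Step 5: each evaluation serves boundedly many lengths.} For every transcript,
$$\sum_{I\in\mathcal D}\frac{\nu_I^2}{A_I^2}=\sum_{i=1}^N\ \sum_{I\ni u_i}\min\Big(A_I^2N_I,\frac1{A_I^2N_I}\Big).$$
The intervals containing $u_i$ form a chain. On passing from one of them to its half, $A_I^2N_I$ drops by a factor of at least $16$. So the inner sum is at most $2\cdot\frac{16}{15}<3$. With \eqref{klsum} and \eqref{aim} this gives
$$\mathrm{KL}\le\frac{CB^2\eps^2}J\cdot3N .$$
By \eqref{klbig}, $N\ge cJ\eps^{-2}$. This proves (i).

\medskip
(ii) Put $\eta=65\eps$, and assume $\eta\le0.1$. Since $K+K=2K$, there is a $\frac14$-separated set $W$ of unit vectors with $\eta W\subset K$ and $\log|W|=H_K(130\eps)$. For $w\in W$ let
$$f_w(x)=\tfrac12\langle w_0,x\rangle+\tfrac\eta2\sin\langle w,x\rangle .$$
By convexity $f_w\in\cF(K)$. Its EGOP satisfies
$$4G_{f_w}=w_0w_0^T+\eta e^{-1/2}(w_0w^T+ww_0^T)+\eta^2\,\tfrac{1+e^{-2}}2\,ww^T .$$
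For $u=w-w'$ we have $\|w_0u^T+uw_0^T\|\ge\|u\|$ and $\|ww^T-w'w'^T\|\le\|u\|$. So for $w\ne w'$,
$$\|G_{f_w}-G_{f_{w'}}\|\ge\tfrac\eta4(e^{-1/2}-\eta)\|u\|\ge\eta/32>2\eps .$$
Apply Lemma~\ref{fano} with $f_0=\frac12\langle w_0,\cdot\rangle$ and $A=\eta/2$.
\end{proof}

\begin{remark}\label{onedim}
For $n=1$ and $K=[-1,1]$ the two theorems give
$$c\,\eps^{-2}\log(1/\eps)\le N(\cF(K),\eps)\le C\,\eps^{-2}\log(1/\eps)\,(\log\log(1/\eps))^3 .$$
So the power of the logarithm in Theorem~\ref{upper} is optimal.
\end{remark}

\begin{remark}\label{point}
Theorem~\ref{upper} also holds when $X=X_0+Z$, where $Z\sim\gamma$ and $X_0$ is any independent random vector that can be sampled. For instance, $X_0$ may be a random data point. Draw a fresh $X_0$ for each site and each term of $\widehat U_r$, and use $f(X_0+\cdot)$ there. The identity \eqref{dyadic} and all the moment bounds survive averaging over $X_0$.

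Some regularity of the law is necessary. The functions $\frac12x_1\pm4\eps^2\sin(x_1/2\eps)$ differ by at most $8\eps^2$, so telling them apart takes $c\eps^{-4}$ evaluations. Their gradients at the origin differ by $4\eps$, and so do the outer products of these gradients. Thus a single gradient, or the EGOP for a point mass, needs $c\eps^{-4}$ evaluations.
\end{remark}

\section{Applications}\label{App}

In this section $n\ge2$ and $1\le k\le n$. We use two standard facts about sparse vectors. First, the $k$-sparse vectors in the unit ball can be covered by $\binom nk(3/r)^k$ balls of radius $r\le1$. Second, there is a set $W_k$ of at least two $k$-sparse unit vectors with
\begin{equation}\label{pack}
0\le\langle w,w'\rangle\le\tfrac12\quad(w\ne w'),\qquad\log|W_k|\ge ck\log(en/k).
\end{equation}
Indeed, for $k\le n/8$ there are at least $(n/4k)^{k/2}$ subsets of $\{1,\dots,n\}$ of size $k$ with pairwise intersections smaller than $k/2$ \cite[Lemma 10.12]{FR}. Take their normalized indicators. For larger $k$ use $W_{\lfloor n/8\rfloor}$, or two coordinate vectors if $n<8$.

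\subsection{Manifold Learning: Sparse e.d.r.\ Directions}

For $0<\alpha\le1$, let $\mathcal S_k^\alpha$ be the class of functions that depend on at most $k$ unknown coordinates and satisfy
$$\|\nabla f(x)\|\le1,\qquad\|\nabla f(x)-\nabla f(x')\|\le\|x-x'\|^\alpha .$$
Theorem 3.2 of \cite{BDS} concerns functions of $d$ linear forms, the effective dimension reducing (e.d.r.) directions, whose gradient is $s$-sparse at every point. The span of all gradients of such a function has a basis consisting of at most $d$ gradients. So the function depends on at most $sd$ coordinates. With our normalization it lies in $\mathcal S_k^1$ for $k=\min(sd,n)$.

\begin{theorem}\label{sparse}
We have
$$c\,\frac{k\log(en/k)+\log(1/\eps)}{\eps^2}\le N(\mathcal S_k^1,\eps)\le C\,\frac{k\log(en/k)}{\eps^2}\,\omega(\eps).$$
For $0<\alpha<1$, up to factors depending only on $\alpha$,
$$N(\mathcal S_k^\alpha,\eps)\asymp k\log(en/k)\,\eps^{-1-1/\alpha}.$$
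The lower bounds hold already for functions of a single $k$-sparse linear form.
\end{theorem}

\begin{proof}
Let $K$ be the set of $k$-sparse vectors in the unit ball. Then $\mathcal S_k^1=\cF(K)$, and $G_f\in\mathcal M(K)$ for all $f\in\mathcal S_k^\alpha$. The vectors in $K+K$ are $2k$-sparse, so $H_K(\eps)\le Ck\log(en/k)$. Theorem~\ref{upper} gives the upper bound for $\alpha=1$, and Theorem~\ref{lower}(i) gives the logarithmic term in the lower bound.

For the other lower bounds let $0<\alpha\le1$, define $h\le1$ by $h^{2\alpha}=20\eps$, and put
$$f_w(x)=\tfrac12h^{1+\alpha}\sin(\langle w,x\rangle/h),\qquad w\in W_k .$$
These functions lie in $\mathcal S_k^\alpha$, because $\min(2,r/h)\le2(r/h)^\alpha$ for $r\ge0$. Their EGOPs are $\frac18h^{2\alpha}(1+e^{-2/h^2})\,ww^T$. By \eqref{pack}, these matrices are at mutual distance at least $\frac{\sqrt3}{16}h^{2\alpha}>2\eps$. Now apply Lemma~\ref{fano} with $f_0=0$ and $A=h^{1+\alpha}$.

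It remains to prove the upper bound for $\alpha<1$. Constants may now depend on $\alpha$. Let $g=\langle v,\nabla f\rangle$. For $r>0$ the function $x\mapsto\inf_{x'}\{g(x')+r^{\alpha-1}\|x-x'\|\}$ is $r^{\alpha-1}$-Lipschitz and within $r^\alpha$ of $g$. Taking $r=\sqrt t$ and using \eqref{square} gives $\|b_t\|_{L^4}\le Ct^{\alpha/2}$. So the coefficient at scale $j$ satisfies $\|a\|_{L^4}\le C2^{(1-\alpha)j/2}$.

Let $J=\lceil\alpha^{-1}\log_2(1/\eps)\rceil$. The terms of \eqref{dyadic} with $j\ge J$ sum to at most $C\eps$. For $j<J$, take two independent batches $\widehat a,\widehat a'$ of size $\lceil2^{(1+\alpha)j}\rceil$ at one site. By \eqref{batch}, the product $2^{-j}\widehat a\,\widehat a'$ has mean $2^{-j}q_j$ and second moment at most $C2^{-2\alpha j}$. Fix $\rho$ with $2\alpha<\rho<1+\alpha$, and average this product over $\lceil2^{\rho(J-j)}\rceil$ sites. The total variance and the total cost are at most
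$$C\sum_{j<J}2^{-2\alpha j-\rho(J-j)}\le C\eps^2\qquad\text{and}\qquad C\sum_{j<J}2^{(1+\alpha)j+\rho(J-j)}\le C\eps^{-1-1/\alpha},$$
respectively. Estimating $U$ costs a further $C\eps^{-2}$ evaluations. Replace $\eps$ by $c\eps$ and apply Lemma~\ref{decode}.
\end{proof}

Taking $k=n$ shows that, with a bounded Hessian and no sparsity, the cost is $n\eps^{-2}$ up to the factor $\omega(\eps)$.

\subsection{Functions that are Lipschitz for the Maximum Norm}

Austin's theorem \cite{Austin} applies to functions that are $1$-Lipschitz for the $l_\infty$ metric. For smooth $f$ this says that $\nabla f$ lies in the unit ball $B_1$ of $l_1$. No partial derivative need vanish, and the large ones may change from point to point. The dimension still enters only through its logarithm, but the exponent of $\eps$ doubles.

\begin{theorem}\label{austin}
For $n\ge\eps^{-3}$,
$$c\,\eps^{-4}\log n\le N(\cF(B_1),\eps)\le C\,\eps^{-4}\,\omega(\eps)\log n .$$
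The upper bound holds even for the Frobenius norm, and is attained in time polynomial in $n$ and $1/\eps$.
\end{theorem}

\begin{proof}
A $k$-sparse unit vector has $l_1$ norm at most $\sqrt k$. Hence $W_k\subset V_{B_1}(130\eps)$ for $k=\lfloor(65\eps)^{-2}\rfloor$. By \eqref{pack} and $n\ge\eps^{-3}$, we get $H_{B_1}(130\eps)\ge c\eps^{-2}\log n$. The lower bound now follows from Theorem~\ref{lower}(ii).

For the upper bound put $\eta=\eps^2/3$. Run Algorithm~\ref{alg} with accuracy $c\eta$, repeat it $C\log n$ times, and take medians for the coordinate vectors $e_i$ and the vectors $(e_i+e_j)/\sqrt2$. By polarization, with probability at least $3/4$ this estimates all entries of $G=G_f$ to within $\eta$. Replace by zero every estimate of modulus at most $2\eta$. A retained entry has $|G_{ij}|\ge\eta$ and error at most $\eta$. A discarded entry has error $|G_{ij}|\le3\eta$. In both cases the squared error is at most $3\eta|G_{ij}|$. Since $\sum_{i,j}|G_{ij}|\le\E\|\nabla f(X)\|_1^2\le1$, the Frobenius error is at most $\sqrt{3\eta}=\eps$.
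\end{proof}

\section{Concluding remarks}

In the setting of \cite{BDS}, with Gaussian $X$ and noisy evaluations, the cost of the EGOP can be brought down from $\eps^{-6}$ to $\eps^{-2}(\log(1/\eps))^{1+o(1)}$ for fixed $n$, and no further. The dependence on the sparsity and the dimension is the usual one from compressive sensing. By Theorem~\ref{sparse}, adaptive choice of the points can save at most a factor $C\omega(\eps)$ over a design fixed in advance.

Several questions are left open.
\begin{itemize}
\item The entropy and $\log(1/\eps)$ are added in our lower bounds and multiplied in our upper bound. We do not know which is right, or whether the iterated logarithms are needed.
\item The decoder of Lemma~\ref{decode} is not computationally efficient. Entrywise thresholding as in Theorem~\ref{austin} is efficient on $\mathcal S_k^1$, but it replaces $k\log(en/k)$ by $k^2\log n$, up to logarithms.
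\item Suppose the gradient is $s$-sparse everywhere but the number $d$ of e.d.r.\ directions is unbounded. Theorem~\ref{upper}, with $K$ the intersection of $\sqrt s\,B_1$ and the unit ball, gives the bound $Cs\,\eps^{-4}\omega(\eps)\log n$. Our lower bound for this class has exponent $2$ only.
\end{itemize}

\end{document}
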